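# Simultaneous inference for longitudinal data with dependent and informative visit times: a sharp threshold for the Gumbel law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit simultaneous confidence bands for varying coefficient models rest on a Gumbel limit, which Cao, Liu and Zhou (2018) proved for i.i.d. visit times that are independent of the data. We remove both independence requirements. We assume independent subjects, centred scores satisfying moment and variance regularity conditions, a polynomial bandwidth $h$, and a negligible contribution from pairs of visits by one subject within distance $O(h)$. The Gumbel critical value is then asymptotically exact or conservative. Suppose also that every linear statistic has design effect at least $\eta\in(0,1)$, as happens when measurement error carries a share $\eta$ of the variance. Then the Gumbel limit holds with up to $O(h^{-\delta})$ visits per subject, for every $\delta<\eta$. This exponent is sharp over the class of designs. We find the extreme limit law in the critical window and the smallest first-order size of the maximum deviation for $\eta\le\delta<1$. Equally spaced visits attain both. We also obtain asymptotically exact bands for outcome-dependent visit processes whose relative intensity is bounded above and below and can be estimated at rate $n^{-1/2}$.

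**Keywords:** design effect; informative observation times; local linear estimation; maximum deviation; random energy model; simultaneous confidence band

## 1. Introduction

Visits in a longitudinal study are seldom made at independent times. A cohort study may recall each participant at fixed intervals after enrolment, so that the first visit determines all the others. In clinical records, a poor measurement often brings the next visit forward. We ask how such features affect simultaneous inference in the varying coefficient model

$$Y(t)=X(t)^\top\beta(t)+\varepsilon(t),\qquad \mathsf E\{X(t)\varepsilon(t)\}=0,\tag{1.1}$$

where $X(t)\in\mathbb R^p$. Given a contrast $a(t)$, the goal is a simultaneous confidence band (SCB) that contains $a(t)^\top\beta(t)$ for all $t\in[l,u]$ with probability tending to $1-\alpha$.

Cao, Liu and Zhou [5] constructed such a band from a Gumbel limit for the maximum deviation of the local linear estimator. Their visit times are i.i.d. and independent of $(X,\varepsilon)$. Each of their $n$ subjects has at most $C\min\{(nh)^{\delta/2},h^{-\delta}\}$ visits, where $h$ is the bandwidth and $\delta<1$. They left open the treatment of informative times, and the growth rate of the number of visits at which the limit changes. Their proof uses the fact that, with i.i.d. times, estimates at distant points are nearly uncorrelated. Under a fixed schedule this is false: estimates one recall interval apart remain correlated however small $h$ is.

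This paper allows the number, times and measurements of a subject's visits to depend on one another. Under conditions (B1)–(B5) below, we show that the Gumbel critical value is asymptotically exact or conservative. If the design effects lie between $\eta$ and $O(h^{-\delta})$ with $\delta<\eta$, it is exact. With i.i.d. times the design effects are at least one, so this contains Theorem 1 of [5] and explains its condition $\delta<1$.

In general the threshold $h^{-\eta}$ cannot be raised. For $m$ equally spaced visits with intraclass correlation $1-\eta$, the limit changes when $\log m$ is within $O(\sqrt{\log h^{-1}})$ of $\eta\log h^{-1}$. For larger exponents, even the leading constant of the maximum changes. This answers the growth-rate question in the worst case over designs. Our result on inverse intensity weighting answers the question on informative times when the relative visit intensity is bounded above and below and is estimable.

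The proof first passes to a Gaussian vector by the central limit theorem of [7]. The Gaussian correlation inequality [20] then gives one bound, in the manner of Šidák [21]. For the other bound we split off a white noise of variance $\eta$ and condition on the rest. We apply the Hölder inequality of Chen, Dafnis and Paouris [6], a form of the Brascamp–Lieb inequality, to the conditional probabilities. Gaussian decoupling of this type goes back to Klein, Landau and Shucker [13]. The resulting bound is asymptotically an equality for equally spaced visits.

Local polynomial estimation of (1.1) was studied in [11]. Extreme value bands originate with Bickel and Rosenblatt [1], and were developed for sparse longitudinal data in [18, 9, 22]. More recently, Lou and Wu [17] gave a unified Gaussian approximation and multiplier bootstrap for local linear mean estimators. Cai and Hu [4] described the passage from sparse to dense data for series estimators with i.i.d. times, and [16] proposed bootstrap bands for noninformative counting processes. General Gaussian approximations such as [7] allow dependence within subjects, but do not identify the law of the approximating maximum. Inverse intensity weighting is due to [15]; see also [3].

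Our extremal design is a continuous analogue of Derrida's two-level generalized random energy model [8]. The constant $\kappa$ below, and the factor $1/2$ at criticality, are known for that model [2]. A threshold for another particular Gaussian field appears in [10]. To our knowledge, sharp bounds over a whole class of visit schemes have not been obtained before.

Section 2 states the main results and Section 3 gives a feasible band. Section 4 checks the conditions for specific visit schemes, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Theory and methods

Subject $i$ is seen $m_i$ times and yields $(t_{ij},X_{ij},Y_{ij})$, $1\le j\le m_i$. The number $m_i$ may be random. Records of different subjects are independent, and their laws may depend on $i$ and $n$. Put $N=\sum_i\mathsf Em_i$, and assume that $N<\infty$ and $n=O(N)$. For positive weights $\hat w_{ij}$, let $\{\hat\beta(t),\hat\beta'(t)\}$ minimize

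$$\sum_{i,j}\hat w_{ij}\{Y_{ij}-X_{ij}^\top\beta_0-X_{ij}^\top\beta_1(t_{ij}-t)\}^2K\Big(\frac{t_{ij}-t}{h}\Big)\tag{2.1}$$

over $\beta_0,\beta_1\in\mathbb R^p$.

We begin with kernel sums of real marks $\gamma_{ij}$ that belong to the record of subject $i$. Fix a compact interval $\mathcal T$ with $[l,u]$ in its interior. Below, $g$ ranges over bounded Borel functions that vanish outside $\mathcal T$. Write

$$S_\gamma(g)=\sum_{i,j}\gamma_{ij}g(t_{ij}),\qquad T=(u-l)/h,\qquad L=\log T .$$

We use the following conditions, with constants independent of $n$.

**(B1)** $\mathsf E\sum_j\gamma_{ij}g(t_{ij})=0$ for all $i$ and $g$.

**(B2)** $\mathsf E\sum_{i,j}\gamma_{ij}^2g(t_{ij})=N\int gv$ for all $g$. Here $v=v_n$ satisfies $C^{-1}\le v\le C$ and $\sup_{|s-t|\le h}|v(s)-v(t)|=o(1/L)$ on $\mathcal T$.

**(B3)** $N^{-\delta_1}=O(h)$ and $h=O(N^{-\delta_2})$ for some $0<\delta_2\le\delta_1<1$. The kernel $K$ is an even probability density, Lipschitz on $[-A,A]$ and zero elsewhere.

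**(B4)** Let $V_i(I)=\sum_j|\gamma_{ij}|1\{t_{ij}\in I\}$. For some $q>2/(1-\delta_1)$ and all intervals $I\subset\mathcal T$ of length at most $h$,
$$\sum_i\mathsf E\{V_i(I)+V_i(I)^q\}\le CNh.$$

When $\int g^2>0$, define the design effect, a term borrowed from survey sampling [12], by

$$\mathcal E(g)=\frac{\operatorname{Var}S_\gamma(g)}{N\int g^2v}.$$

**(B5)** For every fixed $c>0$, $\mathcal E(g)=1+o(1/L)$ uniformly over $g$ vanishing outside an interval of length $ch$.

**(B6)** $\eta\le\mathcal E(g)\le D_n$ for all $g$, where $\eta\in(0,1)$ is fixed and $D_n\ge1$.

Let $\lambda_K=\int K^2$, $K_1=K(A)^2/\lambda_K$ and $K_2=\int_{-A}^A(K')^2/(2\lambda_K)$. Set

$$d_n=\sqrt{2L}+\frac1{\sqrt{2L}}\times\begin{cases}\log\big(K_1\sqrt{L/\pi}\big),&K_1>0,\\ \log\{\sqrt{K_2}/(\sqrt2\,\pi)\},&K_1=0.\end{cases}$$

Define

$$M_n(t)=\frac{\sum_{i,j}\gamma_{ij}K\{(t_{ij}-t)/h\}}{\sqrt{\lambda_KNh\,v(t)}},\qquad \mathcal M_n=\sup_{l\le t\le u}|M_n(t)|,$$

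and let $F_n$ be the distribution function of $\sqrt{2L}(\mathcal M_n-d_n)$. Finally, let $\Phi$ be the standard normal distribution function, and put

$$\tau_n(D)=\frac{\log D-\eta L}{\sqrt{2\eta(1-\eta)L}},\qquad \kappa(\eta,\delta)=\sqrt{\eta\delta}+\sqrt{(1-\eta)(1-\delta)}.$$

**Theorem 1.** *Assume* (B1)–(B5).

(i) *For every $z\in\mathbb R$, $\ \liminf_nF_n(z)\ge\exp(-2e^{-z})$.*

(ii) *If* (B6) *holds and $\tau_n(D_n)\to\tau\in[-\infty,\infty]$, then for every $z$,*

$$\limsup_nF_n(z)\le\exp\{-2\Phi(-\tau)e^{-z}\}.\tag{2.2}$$

*Consequently, under* (B6),

$$F_n(z)\to\exp(-2e^{-z})\quad\text{for all }z\tag{2.3}$$

*whenever $\tau_n(D_n)\to-\infty$. This includes $D_n=O(h^{-\delta})$ with $\delta<\eta$.*

(iii) *If* (B6) *holds and $(\log D_n)/L\to\delta\in[\eta,1)$, then*

$$\kappa(\eta,\delta)-o_{\mathsf P}(1)\le\mathcal M_n/\sqrt{2L}\le1+o_{\mathsf P}(1).$$

Conditions (B1) and (B2) concern one visit at a time. Condition (B4) is a moment bound within one smoothing window. Condition (B5) limits the effect of close pairs of visits, and is automatic if a subject's visits are always much more than $h$ apart. In (B6), $D_n$ may be any deterministic bound on the $m_i$. Measurement error or randomly missed visits supply $\eta$; see Proposition 2. No joint density of the times is required, and part (i) places no restriction on dependence between distant visits.

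The next theorem shows that (2.2) and the lower bound in (iii) are attained.

**Theorem 2.** *Let $\mathcal T=[0,1]$ and $\eta\in(0,1)$. For $1\le j\le m=m_n$, let*

$$t_{ij}=\frac{\phi_i+j-1}{m},\qquad\gamma_{ij}=\sqrt{1-\eta}\,e_{i0}+\sqrt\eta\,e_{ij},\tag{2.4}$$

*where the $\phi_i$ are uniform on $[0,1]$, the $e_{ij}$ are standard normal, and all are independent. Assume* (B3) *and $mh\to0$. Then* (B1)–(B6) *hold with $v=1$ and $D_n=m$. Moreover:*

(i) *If $\tau_n(m)\to\tau\in[-\infty,\infty]$, then $F_n(z)\to\exp\{-2\Phi(-\tau)e^{-z}\}$ for every $z$. Thus* (2.3) *holds if and only if $\tau_n(m)\to-\infty$.*

(ii) *If $(\log m)/L\to\delta\in[\eta,1)$, then $\mathcal M_n/\sqrt{2L}\to\kappa(\eta,\delta)$ in probability.*

Note that $\kappa(\eta,\delta)<1$ when $\delta>\eta$. After a random relabelling of each subject's visits, the times in (2.4) are uniform and independent of the marks. Dependence among the times alone can therefore destroy the Gumbel limit with $m\asymp h^{-\delta}$ visits, for any $\delta\in(0,1)$.

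We return to the estimator (2.1). Let $w_{ij}>0$ be target weights belonging to the record of subject $i$. Put $\varepsilon_{ij}=Y_{ij}-X_{ij}^\top\beta(t_{ij})$ and $U_{ij}=w_{ij}X_{ij}\varepsilon_{ij}$. We assume the following.

**(C1)** $\mathsf E\sum_jU_{ij}g(t_{ij})=0$ for all $i$ and $g$.

**(C2)** For all $g$,
$$\mathsf E\sum_{i,j}w_{ij}X_{ij}X_{ij}^\top g(t_{ij})=N\int g\Sigma,\qquad \mathsf E\sum_{i,j}U_{ij}U_{ij}^\top g(t_{ij})=N\int g\,\Xi .$$
On $\mathcal T$, both matrix functions have eigenvalues in $[C^{-1},C]$, $\Sigma$ is Lipschitz uniformly in $n$, and $\Xi$ has the continuity property in (B2). The contrast $a$ is Lipschitz and nowhere zero on $\mathcal T$.

**(C3)** (B3) holds, and the marks $\chi_{ij}=w_{ij}\|X_{ij}\|(\|X_{ij}\|+|\varepsilon_{ij}|)$ satisfy (B4).

**(C4)** $\beta\in C^2(\mathcal T)$ and $Nh^5L\{h+\varpi(h)\}^2\to0$, where $\varpi$ is the modulus of continuity of $\beta''$.

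**(C5)** $\max_{i,j}|\hat w_{ij}/w_{ij}-1|=o_{\mathsf P}\{(NhL)^{-1/2}\}$.

Write $\mu_k=\int y^kK(y)\,dy$ and $a_*=\Sigma^{-1}a$. Define

$$\gamma_{ij}=a_*(t_{ij})^\top U_{ij},\qquad v=a_*^\top\Xi a_*,\tag{2.5}$$

$$\Delta_n=\sup_{l\le t\le u}\sqrt{\frac{Nh}{\lambda_Kv(t)}}\ \Big|a(t)^\top\Big\{\hat\beta(t)-\beta(t)-\frac{h^2\mu_2}{2}\beta''(t)\Big\}\Big|.$$

**Theorem 3.** *Under* (C1)–(C5), *the marks* (2.5) *satisfy* (B1)–(B4), *and*

$$\Delta_n=\mathcal M_n+o_{\mathsf P}(L^{-1/2}).$$

*If they also satisfy* (B5), *each part of Theorem 1 holds for $\Delta_n$ under the hypotheses of that part.*

For unit weights and i.i.d. noninformative times, this gives the conclusion of Theorem 2 in [5]. We require regularity on a neighbourhood of $[l,u]$, and (C4) replaces the condition $Nh^7\sqrt L\to0$ stated there. For Lipschitz $\beta''$, (C4) reads $Nh^7L\to0$. This is slightly stronger, and it makes a Taylor remainder of order $h^3$ negligible on the Gumbel scale.

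## 3. Practical implementation

Put $\hat U_{ij}(t)=\hat w_{ij}X_{ij}\{Y_{ij}-X_{ij}^\top\hat\beta(t)\}$ and $K_{ij}(t)=K\{(t_{ij}-t)/h\}$. Define

$$\hat\Sigma(t)=\frac1{Nh}\sum_{i,j}\hat w_{ij}X_{ij}X_{ij}^\top K_{ij}(t),\qquad\hat\Xi(t)=\frac1{Nh}\sum_{i,j}\hat U_{ij}(t)\hat U_{ij}(t)^\top K_{ij}(t),$$

and $\hat v=a^\top\hat\Sigma^{-1}\hat\Xi\hat\Sigma^{-1}a$. With $z_\alpha=-\log\{-\frac12\log(1-\alpha)\}$, the band is

$$a(t)^\top\hat\beta(t)\pm\Big(d_n+\frac{z_\alpha}{\sqrt{2L}}\Big)\sqrt{\frac{\lambda_K\hat v(t)}{Nh}},\qquad l\le t\le u.\tag{3.1}$$

The factor $N$ cancels in (3.1). Neither $\eta$ nor $D_n$ is needed to compute the band.

**Proposition 1.** *Assume* (C1)–(C5), $Nh^5L\to0$, *and* (B5) *for the marks* (2.5). *The coverage probability of* (3.1) *has lower limit at least $1-\alpha$. If* (B6) *holds and $\tau_n(D_n)\to\tau$, its upper limit is at most $(1-\alpha)^{\Phi(-\tau)}$. In particular, the band is asymptotically exact when $\tau=-\infty$.*

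For example, take $X\equiv1$, unit weights, the times and errors in (2.4), and $m\asymp h^{-\eta}$. Then $\tau=0$, and an undersmoothed band of nominal level 95% has limiting coverage $\sqrt{0.95}\approx97.5\%$.

## 4. Examples

The first result covers scheduled visits and the setting of [5].

**Proposition 2.** *In* (a)–(c), *assume* (B1), (B2) *and* (B4).

(a) *If $m_i\le m$ almost surely for all $i$, then $\mathcal E\le m$.*

(b) *Suppose $\gamma_{ij}=\gamma^0_{ij}+e_{ij}$, where the $e_{ij}$ are centred and uncorrelated given all the $m_i$, $t_{ij}$ and $\gamma^0_{ij}$. If $\mathsf E\sum_{i,j}e_{ij}^2g(t_{ij})^2\ge\eta N\int g^2v$ for all $g$, then $\mathcal E\ge\eta$. The same bound holds if the data arise by deleting planned visits independently with probability $\eta$.*

(c) *Let $\nu_{ij}$ count the other visits of subject $i$ within distance $ch$ of $t_{ij}$. Condition* (B5) *holds if, for every $c>0$ and uniformly in $g$,*
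$$\mathsf E\sum_{i,j}\nu_{ij}\gamma_{ij}^2g(t_{ij})^2\le o(1/L)\,N\int g^2.$$

(d) *Conditions* (A1)–(A6) *of* [5] *imply* (B1)–(B5) *and $1\le\mathcal E\le\max_im_i=O(h^{-\delta})$ with $\delta<1$. Hence* (2.3) *follows by choosing $\eta\in(\delta,1)$.*

The rate in (B5) cannot be relaxed to $O(1/L)$. Give each subject one uniform time and an independent standard normal mark, and record this visit twice with probability $c/L$. Then $\mathcal E\equiv(1+3c/L)/(1+c/L)$. The statistic $\mathcal M_n$ is $\sqrt{\mathcal E}$ times the statistic formed after merging duplicates and adding their marks. The latter obeys (2.3), so $F_n(z)\to\exp(-2e^{2c-z})$ and the conclusion of Theorem 1(i) fails.

We next consider informative visits. Let the subjects be i.i.d., with jointly measurable paths satisfying (1.1). Suppose the visits of subject $i$ form a simple counting process on $\mathcal T$ with intensity

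$$\lambda_i(t)=\bar m\,\lambda_0(t)/w_i(t),\tag{4.1}$$

relative to a filtration whose initial $\sigma$-field contains the whole paths of $X_i$ and $\varepsilon_i$. The baseline $\lambda_0$ is deterministic and need not be known. The process $w_i$ is predictable, so it may depend on these paths and on earlier visits. Take $w_{ij}=w_i(t_{ij})$.

**Proposition 3.** *In model* (4.1), *assume* (B3), (C2), (C4) *and the following:*

- *$\lambda_0$ and $w_i$ take values in $[C^{-1},C]$;*
- *$1\le\bar m=O(h^{-\delta})$ for some $\delta<1$;*
- *$\sup_t\mathsf E\{\|X(t)\|^{2q}+|\varepsilon(t)|^{2q}\}\le C$ for some $q>2/(1-\delta_1)$;*
- *$\max_{i,j}|\hat w_{ij}/w_{ij}-1|=O_{\mathsf P}(n^{-1/2})$.*

*Then $\mathsf P\{\sqrt{2L}(\Delta_n-d_n)\le z\}\to\exp(-2e^{-z})$ for every $z$. If also $Nh^5L\to0$, the band* (3.1) *has limiting coverage $1-\alpha$.*

In this model,
$$\Sigma=\frac{n\bar m}{N}\lambda_0\,\mathsf E(XX^\top),\qquad \Xi=\frac{n\bar m}{N}\lambda_0\,\mathsf E(w\varepsilon^2XX^\top).$$
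The last assumption holds, for instance, if $w_i(t)=\exp\{-\vartheta^\top H_i(t)\}$ for a bounded observed history vector $H_i(t)$, and $\vartheta$ is estimated at rate $n^{-1/2}$.

## 5. Concluding remarks

Within the class (B1)–(B5), dependence between distant visits can only make the Gumbel band conservative. The exponent $\eta$ marks the growth rate at which this can first happen. It is a worst-case threshold, and particular designs may keep the Gumbel limit beyond it.

Condition (B5) excludes dense sampling of correlated curves. Beyond the critical window we have found the first-order size of the maximum, but not its fluctuations. For informative visits we need weights that centre the scores, and we do not address the identification of such weights. All our results are asymptotic.

## Appendix: Proofs of theorems

Throughout, $n$ is large, and $C,c$ are positive constants that may change from line to line. Write $\Psi=1-\Phi$ and $\bar S_\zeta=S_\zeta-\mathsf ES_\zeta$. By (B3), $L\asymp\log N$. We use four published results.

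**(R1)** (Pickands [19]; see [14, Chapter 12].) Let $\xi$ be a continuous centred stationary Gaussian process with unit variance and correlation $r$. Suppose $r(s)<1$ for $s\ne0$, and $1-r(s)\sim C_0|s|^{\alpha_0}$ at zero with $\alpha_0\in\{1,2\}$. For fixed $\ell>0$, as $x\to\infty$,
$$\mathsf P\Big(\sup_{[0,\ell]}\xi>x\Big)\sim\ell H_{\alpha_0}C_0^{1/\alpha_0}x^{2/\alpha_0}\Psi(x),\qquad H_1=1,\quad H_2=\pi^{-1/2}.$$

**(R2)** (Royen [20].) A centred Gaussian measure of a finite intersection of closed symmetric convex sets is at least the product of their measures.

**(R3)** ([6, Theorem 1(i)].) Let $Z_1,\dots,Z_J$ be centred jointly Gaussian vectors. Suppose their joint covariance matrix is at most $D$ times its block diagonal part. Then, for measurable $f_k\ge0$,
$$\mathsf E\prod_kf_k(Z_k)\le\prod_k\{\mathsf Ef_k(Z_k)^D\}^{1/D}.$$

**(R4)** ([7, Proposition 2.1], with $B_n=2\sqrt n\,\epsilon$.) Consider a sum of $n\ge4$ independent centred vectors in $\mathbb R^d$, $d\ge3$, whose entries are bounded by $\epsilon$. Suppose each coordinate of the sum has variance in $[1/2,2]$. Then its probabilities of rectangles differ from those of the centred Gaussian vector with the same covariance by at most $C\{\epsilon^2\log^7(dn)\}^{1/6}$.

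We also use the following consequence of the union bound.

**(G)** The largest absolute value of $N^{O(1)}$ centred Gaussian variables, with standard deviations uniformly $o(1/L)$, is $o_{\mathsf P}(L^{-1/2})$.

We begin with a truncation. Since $q(1-\delta_1)>2$, we can choose $c_1>0$ so small that $b=N^{-c_1}\sqrt{Nh}$ satisfies $Nb^{-q}=O(N^{-c})$. Both $b^{2-q}$ and $\sqrt{Nh}\,b^{1-q}$ are at most $Nb^{-q}$.

Partition $\mathcal T$ into cells with lengths in $[h/2,h]$. Let $\zeta_{ij}$ be marks satisfying (B4). Set $\zeta'_{ij}=\zeta_{ij}1\{V_i(I)\le b\}$, where $I$ is the cell containing $t_{ij}$ and $V_i$ is formed from $\zeta$. Put $\zeta''=\zeta-\zeta'$. By (B4), all $\zeta''_{ij}$ vanish outside an event of probability $CNb^{-q}$. If $|g|\le C$ and $g$ vanishes outside an interval of length $O(h)$, each subject contributes at most $Cb$ in absolute value to $S_{\zeta'}(g)$. For such $g$, (B4) also gives

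$$\frac{|\mathsf ES_{\zeta''}(g)|}{\sqrt{Nh}}+\frac{\operatorname{Var}S_{\zeta''}(g)}{Nh}\le C\big(\sqrt{Nh}\,b^{1-q}+b^{2-q}\big)=O(N^{-c}).\tag{A.1}$$

**Lemma 1.** *Assume* (B3), *and let $\zeta$ satisfy* (B4). *For a bounded sequence $\rho_n>0$, put $\sigma_n^2=\sup_I\operatorname{Var}S_\zeta(1_I)/(Nh)$, where $I$ ranges over intervals in $\mathcal T$ of length at most $\rho_nh$. Then $\sigma_n=O(1)$ and*

$$\sup_I|\bar S_\zeta(1_I)|=O_{\mathsf P}\big\{\sqrt{Nh}\,(\sigma_n\sqrt L+N^{-c})\big\}.$$

*Proof.* The first claim follows from $V^2\le V+V^q$. For the second, the truncation lets us replace $\zeta$ by $\zeta'$.

The measure $I\mapsto\sum_i\mathsf EV_i(I)$ has mass $O(N)$ on $\mathcal T$. Choose $O(N)$ points, including the cell endpoints, such that every open gap between consecutive points has mass at most one.

Consider the $O(N^2)$ closed intervals of length at most $\rho_nh$ whose endpoints are among these points. By (A.1), their truncated sums have variance at most $CNh(\sigma_n^2+N^{-c})$. Bernstein's inequality and a union bound show that the largest centred sum is
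$$O_{\mathsf P}\big\{\sqrt{NhL(\sigma_n^2+N^{-c})}+bL\big\}.$$

For a gap $I$, $S_{|\zeta'|}(1_I)$ is a sum of independent variables in $[0,b]$ with total mean at most one. The same argument bounds all these sums by $O_{\mathsf P}(bL)$.

Every interval under consideration is the disjoint union of one of the closed intervals, possibly empty, and at most two subsets of gaps. This proves the lemma. □

If $\varphi$ is Lipschitz on $[-A,A]$ and zero elsewhere, then

$$\varphi=\varphi(A)1_{[-A,A]}-\int_{-A}^A\varphi'(y)1_{[-A,y]}\,dy.\tag{A.2}$$

Lemma 1 therefore gives

$$\sup_{t,\varphi}\big|\bar S_\zeta\big(\varphi\{(\cdot-t)/h\}\big)\big|=O_{\mathsf P}(\sqrt{NhL}).\tag{A.3}$$

Here $t\in[l,u]$, and $\varphi$ ranges over all such functions whose supremum norm and Lipschitz constant are at most $C$.

### A.1. Proof of Theorem 1

Splitting $g$ among the cells and using (B5) shows that, for each $n$, the form $\operatorname{Var}S_\gamma(g/\sqrt{Nv})$ is bounded on $L^2(\mathcal T)$. It thus equals $\langle Rg,g\rangle$ for a bounded nonnegative operator $R$. Let $W$ be a centred Gaussian linear process with covariance operator $R$. Define

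$$\psi_s(t)=(\lambda_Kh)^{-1/2}K\{(t-l)/h-s\},\qquad Z(s)=W(\psi_s).$$

Take a sequence $\ell_n\to\ell\in(0,\infty)$, and put

$$G=\lceil L^4\rceil,\quad\rho=\ell_n/G,\quad\mathcal G=\rho\mathbb Z\cap[0,T],\quad B=\{0,\rho,\dots,(G-1)\rho\}.$$

**Lemma 2.** *Under* (B1)–(B5), *the Lévy distance between the laws of $\sqrt L\,\mathcal M_n$ and $\sqrt L\max_{\mathcal G}|Z|$ tends to zero.*

*Proof.* Shifting an interval by at most $\rho h$ changes its indicator by a difference of two indicators of intervals of length at most $\rho h$. For such intervals, (B2) and (B5) give $\sigma_n^2=O(L^{-4})$ in Lemma 1. By (A.2), moving $t$ to the nearest point of $l+h\mathcal G$ changes the numerator of $M_n(t)$ by $O_{\mathsf P}(\sqrt{Nh}\,L^{-3/2})$, uniformly in $t$. The denominator changes by a factor $1+o(1/L)$, and $\mathcal M_n=O_{\mathsf P}(\sqrt L)$ by (A.3). Hence
$$\mathcal M_n=\max_{s\in\mathcal G}|M_n(l+hs)|+o_{\mathsf P}(L^{-1/2}).$$

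Write $M_n=M_n'+M_n''$, using the centred sums of $\gamma'$ and $\gamma''$. By the truncation and (A.1), $M''_n$ is uniformly $O_{\mathsf P}(N^{-c})$ and has variance $O(N^{-c})$. The summands of $M_n'$ are $O(N^{-c_1})$. Its variances tend uniformly to one, by (B2) and (B5).

On the grid, let $(Z',Z'')$ be centred Gaussian with the covariance of $(M_n',M_n'')$. By (R4), the Kolmogorov distance between $\max|M_n'|$ and $\max|Z'|$ tends to zero. By (G), we may replace $Z'$ by $Z'+Z''$, which has the law of
$$W\big(\psi_s\sqrt{v/v(l+hs)}\big),\qquad s\in\mathcal G.$$
By (B2) and (B5), this differs from $Z(s)$ by a variable with standard deviation $o(1/L)$. Another use of (G) completes the proof. □

Let $W_0$ be a standard white noise on $\mathbb R$, and put $\xi(s)=W_0(\psi_s)$. Its correlation function satisfies
$$2\lambda_K\{1-r(s)\}=\int\{K(y+s)-K(y)\}^2dy.$$
We have $0\le r(s)<1$ for $s\ne0$, and $r(s)=0$ for $|s|\ge2A$. If $K_1>0$, the two end strips of the integral give $1-r(s)\sim K_1|s|$. Otherwise dominated convergence gives $1-r(s)\sim K_2s^2$. We take a continuous version of $\xi$.

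Let $\xi'$ be an independent copy of $\xi$. For $\eta\in(0,1)$ and $D\ge1$, define

$$Q=\mathsf P\Big(\max_B\big|\sqrt\eta\,\xi+\sqrt{1-\eta}\,\xi'\big|>x\ \Big|\ \xi'\Big),\qquad\Theta(x,D)=\frac{\mathsf E\{1-(1-Q)^D\}}{D}.$$

**Lemma 3.** *In* (a) *and* (b), *let $x=d_n+\{z+o(1)\}/\sqrt{2L}$.*

(a) $T\,\mathsf P(\max_B|\xi|>x)\to2\ell e^{-z}$.

(b) *If $\tau_n(D)\to\tau\in[-\infty,\infty]$, then $T\Theta(x,D)\to2\ell\,\Phi(-\tau)e^{-z}$.*

(c) *Let $(\log D)/L\to\delta\in[\eta,1)$ and $\kappa=\kappa(\eta,\delta)$. Then $T\Theta(y\sqrt{2L},D)$ tends to infinity for $0<y<\kappa$, and to zero for $y>\kappa$.*

*Proof.* (a) By (R1), monotonicity in the length of the interval, and the definition of $d_n$,
$$T\,\mathsf P\Big(\sup_{[0,\ell_n]}\xi>x\Big)\to\ell e^{-z}.$$
The same holds with $x+1/L$ in place of $x$.

Since $\operatorname{Var}\{\xi(s)-\xi(s')\}\le C|s-s'|$, the Sudakov–Fernique comparison with Brownian motion bounds the expected oscillation on one mesh interval by $C\sqrt\rho$. By Borell's inequality, the oscillation exceeds $1/L$ on one of the $G$ mesh intervals with probability at most $2Ge^{-cL^2}=o(1/T)$. So the limit is unchanged when the supremum is taken over $B$.

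Finally, $r\ge0$ implies $\mathsf P(\max_B\xi>x,\ \min_B\xi<-x)\le G^2e^{-x^2}=o(1/T)$. Symmetry gives (a).

(b) Put $\xi^*=\max_B|\xi'|$ and $\Lambda=(x-\sqrt{1-\eta}\,\xi^*)/\sqrt\eta$. Using the maximizing point for a lower bound and the union bound for an upper bound, we get

$$\Psi(\Lambda)\le Q\le2G\,\Psi(\Lambda).\tag{A.4}$$

The processes $\xi_1=\sqrt\eta\,\xi+\sqrt{1-\eta}\,\xi'$ and $\xi_2=\sqrt\eta\,\xi'-\sqrt{1-\eta}\,\xi$ are independent copies of $\xi$, and
$$\xi'=\sqrt{1-\eta}\,\xi_1+\sqrt\eta\,\xi_2.$$
Let $E=\{\max_B|\xi_1|>x\}$ and $\mathsf P_E=\mathsf P(\cdot\mid E)$. By (a), events of probability $o(1/T)$ are negligible under $\mathsf P_E$. Let $(s_*,\sigma_*)$ maximize $\sigma\xi_1(s)$ over $B\times\{-1,1\}$, and put $\omega=\sigma_*\xi_2(s_*)$. By independence, $\omega$ is standard normal under $\mathsf P_E$. We claim that

$$\xi^*=\sqrt{1-\eta}\,x+\sqrt\eta\,\omega+o_{\mathsf P_E}(1).\tag{A.5}$$

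The lower bound follows by evaluating at $s_*$. For the upper bound, fix $\epsilon>0$. Since $x^2/2=L+O(\log L)$,
$$\mathsf P\big(\max_B|\xi_1|>x+\epsilon\big)\le2Ge^{-x^2/2-\epsilon x}=o(1/T).$$

Call $(s,\sigma)$ and $(s',\sigma')$ distant if $\sigma\ne\sigma'$ or $|s-s'|>\epsilon$. For a distant pair, $\sigma\xi_1(s)+\sigma'\xi_1(s')$ has variance at most $2+2r_\epsilon$, where $r_\epsilon=\sup_{|s|\ge\epsilon}r(s)<1$. Choose $c_\epsilon\in(0,1)$ with $(2-c_\epsilon)^2>2+2r_\epsilon$. The probability that some such sum exceeds $(2-c_\epsilon)x$ is at most
$$4G^2\exp\{-(2-c_\epsilon)^2x^2/(4+4r_\epsilon)\}=o(1/T).$$

Thus, with $\mathsf P_E$-probability tending to one, every $(s,\sigma)$ distant from $(s_*,\sigma_*)$ satisfies
$$\sigma\xi'(s)\le\sqrt{1-\eta}\,(1-c_\epsilon)x+\max_B|\xi_2|,$$
and every other $(s,\sigma)$ satisfies
$$\sigma\xi'(s)\le\sqrt{1-\eta}\,(x+\epsilon)+\sqrt\eta\,\omega+\max_{s',s''\in B,\ |s'-s''|\le\epsilon}|\xi_2(s')-\xi_2(s'')|.$$
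Conditioning on $E$ does not change the law of $\xi_2$, which is continuous on $[0,\ell+1]$. Letting $n\to\infty$ and then $\epsilon\to0$ proves (A.5).

It follows that $\Lambda=\sqrt\eta\,x-\sqrt{1-\eta}\,\omega+o_{\mathsf P_E}(1)$. By (A.4), $\log Q=-\Lambda^2/2+O_{\mathsf P_E}(\log L)$. Therefore

$$\frac{\log(DQ)}{\sqrt{2\eta(1-\eta)L}}=\tau_n(D)+\omega+o_{\mathsf P_E}(1).\tag{A.6}$$

Since $Q=\mathsf P(E\mid\xi')>0$,
$$\Theta(x,D)=\mathsf P(E)\ \mathsf E\Big\{\frac{1-(1-Q)^D}{DQ}\ \Big|\ E\Big\}.$$
The ratio in braces lies between $(1-DQ)_+$ and $\min\{1,1/(DQ)\}$. By (A.6), its conditional mean tends to $\Phi(-\tau)$. Together with (a), this proves (b).

(c) Put $x=y\sqrt{2L}$; (A.4) remains valid. If $y<\kappa$, choose $y'\in(0,\sqrt{1-\delta})$ with $y-\sqrt{1-\eta}\,y'<\sqrt{\eta\delta}$. The event $\{\xi'(0)>y'\sqrt{2L}\}$ has probability $T^{-y'^2+o(1)}$. On it, (A.4) gives $Q\ge1/D$. Hence
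$$T\Theta\ge T^{1-\delta-y'^2+o(1)}\to\infty.$$

If $y>\kappa$, put $\theta=\sqrt{\eta(1-\delta)/\{\delta(1-\eta)\}}\in(0,1]$. Then
$$\Theta\le\mathsf E\min(Q,1/D)\le D^{\theta-1}\mathsf EQ^\theta.$$
By (A.4) and the Chernoff bound $\Psi(\Lambda)\le\exp(\delta L-\sqrt{2\delta L}\,\Lambda)$,
$$Q^\theta\le2G\,T^{\theta\delta-2\theta y\sqrt{\delta/\eta}}\exp\big\{\sqrt{2(1-\delta)L}\,\xi^*\big\}.$$
The last factor has mean at most $2GT^{1-\delta}$. Collecting exponents,
$$T\Theta\le T^{2(1-\delta)+2\theta\delta-2\theta y\sqrt{\delta/\eta}+o(1)}=T^{2\theta\sqrt{\delta/\eta}\,(\kappa-y)+o(1)}\to0.\qquad\square$$

*Proof of Theorem 1(i).* Take $\ell_n=1$, and cover $\mathcal G$ by the blocks $B_k=B+k$, $0\le k\le\lfloor T\rfloor$. Let $I_k$ be the smallest interval supporting all $\psi_s$ with $s\in B_k$. Let $R_k$ be the compression of $R$ to $L^2(I_k)$. By (B5), $\|R_k-\mathrm{Id}\|=o(1/L)$ uniformly in $k$.

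For $s\in B_k$, put $\tilde Z(s)=W(R_k^{-1/2}\psi_s)$. Every block of $\tilde Z$ has exactly the law of $\xi|_B$. Moreover,
$$\operatorname{Var}\{\tilde Z(s)-Z(s)\}=\|(\mathrm{Id}-R_k^{1/2})\psi_s\|^2=o(L^{-2}).$$
By (R2) and Lemma 3(a), for $x=d_n+\{z+o(1)\}/\sqrt{2L}$,
$$\mathsf P(\max|\tilde Z|\le x)\ge\big\{1-\mathsf P(\max_B|\xi|>x)\big\}^{T+1}\to\exp(-2e^{-z}).$$
Now apply (G) and Lemma 2. □

*Proof of Theorem 1(ii) and (iii).* Fix $\ell_n=\ell$. Choose $J\sim T/(\ell+2A)$ translates $B_1,\dots,B_J$ of $B$ inside $\mathcal G$, at mutual distances greater than $2A$. The corresponding intervals $I_k$ are disjoint.

By (B6), we may write $W=\sqrt\eta\,W_0+\sqrt{1-\eta}\,W_1$. Here $W_1$ is independent of $W_0$ and has covariance operator
$$R'=\frac{R-\eta\,\mathrm{Id}}{1-\eta},\qquad 0\le R'\le\frac{D_n}{1-\eta}\,\mathrm{Id}.$$
The compressions $R_k'$ of $R'$ to $L^2(I_k)$ satisfy $\|R'_k-\mathrm{Id}\|=o(1/L)$. For $s\in B_k$, define
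$$\xi_k'(s)=W_1\{(R'_k)^{-1/2}\psi_s\},\qquad\tilde Z(s)=\sqrt\eta\,W_0(\psi_s)+\sqrt{1-\eta}\,\xi'_k(s).$$
As in part (i), each $\xi_k'$ has the law of $\xi|_B$, and $\max|\tilde Z-Z|=o_{\mathsf P}(L^{-1/2})$.

Let $g_k$ lie in the span of $\{\psi_s:s\in B_k\}$. Since the $I_k$ are disjoint,
$$\operatorname{Var}\sum_kW_1\{(R'_k)^{-1/2}g_k\}\le\frac{D_n}{1-\eta}\sum_k\|(R'_k)^{-1/2}g_k\|^2\le D'\sum_k\|g_k\|^2,$$
where $D'=2D_n/(1-\eta)$. This is the covariance hypothesis of (R3) for $(\xi'_1,\dots,\xi'_J)$.

Given $W_1$, the blocks of $\tilde Z$ are independent. Let $Q_k$ be the conditional probability that $\max_{B_k}|\tilde Z|>x$. It is a function of $\xi'_k$ and has the law of $Q$. By (R3),

$$\mathsf P(\max|\tilde Z|\le x)=\mathsf E\prod_k(1-Q_k)\le\{1-D'\Theta(x,D')\}^{J/D'}\le e^{-J\Theta(x,D')}.\tag{A.7}$$

In case (ii), $\tau_n(D')\to\tau$. Lemmas 2 and 3(b) then give
$$\limsup_nF_n(z)\le\exp\Big\{-\frac{2\ell}{\ell+2A}\,\Phi(-\tau)e^{-z}\Big\}.$$
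Letting $\ell\to\infty$ proves (2.2). Combining it with (i) proves (2.3).

In case (iii), (A.7) and Lemmas 2 and 3(c) give $\mathsf P(\mathcal M_n\le y\sqrt{2L})\to0$ for every $y<\kappa$. The upper bound follows from (i). □

### A.2. Proof of Theorem 2

Here $N=nm$, and (B1) and (B2) are immediate. Since $mh\to0$, an interval of length $O(h)$ contains at most one visit of each subject. This gives (B4) and (B5).

Define the folding map $\Gamma g(t)=\sum_{j=1}^mg\{t+(j-1)/m\}$ for $0\le t<1/m$. Direct calculation gives
$$\langle Rg,g\rangle=\eta\|g\|^2+(1-\eta)\|\Gamma g\|^2,\qquad\|\Gamma g\|^2\le m\|g\|^2.$$
So (B6) holds with $D_n=m$. Also, we may write $W(g)=\sqrt\eta\,W_0(g)+\sqrt{1-\eta}\,W_2(\Gamma g)$ for an independent white noise $W_2$.

Theorem 1 settles the case $\tau=-\infty$. In the remaining cases $m\to\infty$, and Theorem 1 supplies the upper bounds on $\mathsf P(\mathcal M_n\le x)$. We prove matching lower bounds.

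Put
$$P=\frac1{mh},\qquad H=\lceil P\rceil,\qquad\ell_n=P/H,\qquad m'=\lfloor T/P\rfloor+1.$$
Then $H\to\infty$, $\ell_n\to1$, $m'\sim(u-l)m$ and $Hm'\sim T$. The blocks $B+k\ell_n$, $0\le k<Hm'$, cover $\mathcal G$. The associated functions $\psi_s$ are supported in $[0,1]$.

Group these blocks by the value of $k$ modulo $H$. We have $\Gamma\psi_{s+P}=\Gamma\psi_s$, and $\Gamma$ is isometric on functions supported in an interval shorter than $1/m$. So the $m'$ blocks in one group share a single copy of $\xi|_B$ as their $W_2$ component. Their $W_0$ components are independent, because $P>\ell_n+2A$.

Hence $|Z|\le x$ throughout one group with probability $\mathsf E(1-Q)^{m'}$. Applying (R2) to the $H$ groups,
$$\mathsf P\big(\max_{\mathcal G}|Z|\le x\big)\ge\{1-m'\Theta(x,m')\}^H.$$

In case (i), take $x=d_n+\{z+o(1)\}/\sqrt{2L}$. By Lemma 3(b), the right side tends to $\exp\{-2\Phi(-\tau)e^{-z}\}$. In case (ii), take $x=y\sqrt{2L}$ with $y>\kappa$. By Lemma 3(c), it tends to one. Lemma 2 transfers both bounds to $\mathcal M_n$. The equivalence in (i) follows by passing to subsequences. □

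### A.3. Proofs of Theorem 3 and Proposition 1

Conditions (B1)–(B4) for the marks (2.5) follow from (C1)–(C3), since $a_*$ is bounded, Lipschitz and bounded away from zero. All bounds below are uniform in $t\in[l,u]$.

Put $y_{ij}=(t_{ij}-t)/h$ and $r_n=h+\sqrt{L/(Nh)}$. Define
$$\hat S_k=\frac1{Nh}\sum_{i,j}\hat w_{ij}X_{ij}X_{ij}^\top y_{ij}^kK(y_{ij}),\qquad\hat V_k=\frac1{Nh}\sum_{i,j}\hat w_{ij}X_{ij}\varepsilon_{ij}y_{ij}^kK(y_{ij}).$$

By (C3) and (A.3), $\sum_{i,j}\chi_{ij}1\{|y_{ij}|\le A\}=O_{\mathsf P}(Nh)$. By (C5), replacing $\hat w$ by $w$ therefore changes $\hat S_k$ and $\hat V_k$ by $o_{\mathsf P}\{(NhL)^{-1/2}\}$. Applying (A.3) entrywise and using (C1) and (C2), we obtain for $k\le3$
$$\hat S_k=\mu_k\Sigma+O_{\mathsf P}(r_n),\qquad\hat V_k=O_{\mathsf P}\big\{\sqrt{L/(Nh)}\big\}.$$

The normal equations and Taylor's formula give
$$\begin{pmatrix}\hat S_0&\hat S_1\\\hat S_1&\hat S_2\end{pmatrix}\begin{pmatrix}\hat\beta-\beta\\h(\hat\beta'-\beta')\end{pmatrix}=\begin{pmatrix}\hat V_0\\\hat V_1\end{pmatrix}+\frac{h^2}2\begin{pmatrix}\hat S_2\\\hat S_3\end{pmatrix}\beta''+O_{\mathsf P}\{h^2\varpi(h)\}.$$
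Since $\mu_1=\mu_3=0$, inversion yields
$$\hat\beta-\beta-\tfrac12h^2\mu_2\beta''=\Sigma^{-1}\hat V_0+O_{\mathsf P}\big\{r_n\sqrt{L/(Nh)}+h^2r_n+h^2\varpi(h)\big\}.$$
By (B3) and (C4), the remainder is $o_{\mathsf P}\{(NhL)^{-1/2}\}$.

It remains to replace $a_*(t)$ by $a_*(t_{ij})$ in $(Nh)^{-1}\sum_{i,j}a_*(t)^\top U_{ij}K(y_{ij})$. The functions $y\mapsto h^{-1}\{a_*(t+hy)-a_*(t)\}K(y)$ are uniformly bounded and Lipschitz on $[-A,A]$. By (A.3) and (C1), the replacement costs $O_{\mathsf P}\{h\sqrt{L/(Nh)}\}$, which is negligible. This proves Theorem 3.

For Proposition 1, let $\zeta_{ij}$ be either $\chi_{ij}^2$ or an entry of $U_{ij}U_{ij}^\top$. The marks $\zeta_{ij}1\{\chi_{ij}\le b\}/b$ are dominated by $\chi_{ij}$, so (A.3) applies to them. With probability tending to one, $\chi_{ij}\le b$ at every visit in $\mathcal T$. This truncation changes the mean of a kernel sum by at most $CNh\,b^{2-q}$. Consequently
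$$(Nh)^{-1}\bar S_\zeta\big(K\{(\cdot-t)/h\}\big)=O_{\mathsf P}\big\{b\sqrt{L/(Nh)}+b^{2-q}\big\}=O_{\mathsf P}(N^{-c}).$$
In particular, $\sum_{i,j}\chi_{ij}^2K(y_{ij})=O_{\mathsf P}(Nh)$.

Uniformly over $|y_{ij}|\le A$, we also have $\|\hat U_{ij}(t)-U_{ij}\|\le\chi_{ij}\,O_{\mathsf P}(r_n)$. Together with (C2), these bounds give $\hat\Xi=\Xi+o_{\mathsf P}(1/L)$. Since $\hat\Sigma=\hat S_0$, it follows that $\hat v/v=1+o_{\mathsf P}(1/L)$.

Because $\Delta_n=O_{\mathsf P}(\sqrt L)$, using $\hat v$ changes it by $o_{\mathsf P}(L^{-1/2})$. So does omitting the bias term when $Nh^5L\to0$. The coverage probability therefore lies between $F_n(z_\alpha-\epsilon)-o(1)$ and $F_n(z_\alpha+\epsilon)+o(1)$ for every $\epsilon>0$. Theorem 1 completes the proof. □

### A.4. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Part (a) is the Cauchy–Schwarz inequality within each subject.

For (b), the variance of $S_\gamma(g)$ is at least its expected conditional variance. In the first case this equals $\mathsf E\sum e_{ij}^2g(t_{ij})^2$. In the second case, condition on the planned records. The expected conditional variance is then
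$$\eta(1-\eta)\,\mathsf E\sum_{\rm planned}\gamma_{ij}^2g(t_{ij})^2=\eta N\int g^2v.$$

For (c), apply $2|xy|\le x^2+y^2$ to the cross terms of $\operatorname{Var}S_\gamma(g)$.

In (d), the $m_i$ are nonrandom and $\gamma_{ij}=\gamma_i(t_{ij})$. The $\gamma_i$ are i.i.d. centred processes with variance $\sigma^2$ and bounded $q$th moments. The times are i.i.d. with density $f$, independent of the $\gamma_i$. The functions $\sigma^2$ and $f$ are positive and Lipschitz.

Thus (B1) and (B2) hold with $v=\sigma^2f$. The kernel and bandwidth conditions of [5] give (B3), because $n\le N\le Cn^2$. Given the times, Minkowski's inequality bounds the conditional mean of $V_i(I)+V_i(I)^q$ by $C$ times the $q$th power of the number of visits in $I$. This count is binomial with mean $O(m_ih)=o(1)$, so its $q$th moment is $O(m_ih)$. This proves (B4). Finally,
$$\operatorname{Var}S_\gamma(g)=N\int g^2v+\sum_im_i(m_i-1)\,\mathsf E\Big(\int g\gamma_if\Big)^2.$$
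Each expectation on the right lies between $0$ and $\int_{\{g\ne0\}}f\cdot\int g^2v$. This gives the stated bounds on $\mathcal E$, and (B5) with error $O(h^{1-\delta})$. □

*Proof of Proposition 3.* We have $N\asymp n\bar m$, so (C5) follows from $\bar mhL\to0$. Let $\mathcal N$ be the counting process of one subject, and drop the index $i$. Since $w\lambda=\bar m\lambda_0$, the compensation formula and (1.1) give (C1).

Put $f=g\,a_*^\top X\varepsilon$. The subject's contribution to $S_\gamma(g)$ is
$$\int fw\,d\mathcal N=\bar m\int f\lambda_0\,dt+\int fw\,(d\mathcal N-\lambda\,dt).$$
The last term is the terminal value of a square integrable martingale. Its variance is
$$\mathsf E\int f^2w^2\lambda\,dt=\mathsf E\sum_j\gamma_j^2g(t_j)^2.$$
The first term on the right is measurable with respect to the initial $\sigma$-field, so the two terms are orthogonal. Its variance is at most $C\bar m^2|\{g\ne0\}|\int g^2$. Hence
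$$1\le\mathcal E(g)\le1+C\bar m\,|\{g\ne0\}|.$$
This gives (B5). It also gives (B6) with $D_n=O(h^{-\delta})$ and any $\eta\in(\delta,1)$.

To check (C3), let $\chi=w\|X\|(\|X\|+|\varepsilon|)$ and $V=\int_I\chi\,d\mathcal N$, where $|I|\le h$. Sum the inequality $(x+y)^q-x^q\le C(x^{q-1}y+y^q)$ over the jumps, and compensate. This yields
$$\mathsf EV^q\le C\,\mathsf E\Big(V^{q-1}\int_I\chi\lambda\Big)+C\,\mathsf E\int_I\chi^q\lambda.$$
Young's inequality then gives
$$\mathsf EV^q\le C\,\mathsf E\Big(\int_I\chi\lambda\Big)^q+C\,\mathsf E\int_I\chi^q\lambda\le C\{(\bar mh)^q+\bar mh\}\le C\bar mh.$$
To justify this step, first truncate $\chi$ and stop at the $k$th visit, so that $V$ is bounded, and then use monotone convergence. Also $\mathsf EV\le C\bar mh$. Thus (C3) holds, and Theorem 3 and Proposition 1 apply. □

## References

[1] Bickel, P.J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

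[2] Bovier, A. and Kurkova, I. (2004). Derrida's generalised random energy models 1: Models with finitely many hierarchies. *Ann. Inst. H. Poincaré Probab. Statist.* **40** 439–480.

[3] Bůžková, P. and Lumley, T. (2007). Longitudinal data analysis for generalized linear models with follow-up dependent on outcome-related variables. *Canad. J. Statist.* **35** 485–500.

[4] Cai, L. and Hu, Q. (2024). From sparse to dense functional data: Phase transitions from a simultaneous inference perspective. arXiv:2401.17646.

[5] Cao, H., Liu, W. and Zhou, Z. (2018). Simultaneous nonparametric regression analysis of sparse longitudinal data. *Bernoulli* **24** 3013–3038.

[6] Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* **280** 643–689.

[7] Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45** 2309–2352.

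[8] Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* **46** 401–407.

[9] Gu, L., Wang, L., Härdle, W. and Yang, L. (2014). A simultaneous confidence corridor for varying coefficient regression with sparse functional data. *TEST* **23** 806–843.

[10] Heiny, J., Jiang, T., Pham, T. and Qi, Y. (2026). Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306.

[11] Hoover, D.R., Rice, J.A., Wu, C.O. and Yang, L.-P. (1998). Nonparametric smoothing estimates of time-varying coefficient models with longitudinal data. *Biometrika* **85** 809–822.

[12] Kish, L. (1965). *Survey Sampling*. New York: Wiley.

[13] Klein, A., Landau, L.J. and Shucker, D.S. (1982). Decoupling inequalities for stationary Gaussian processes. *Ann. Probab.* **10** 702–708.

[14] Leadbetter, M.R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. New York: Springer.

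[15] Lin, H., Scharfstein, D.O. and Rosenheck, R.A. (2004). Analysis of longitudinal data with irregular, outcome-dependent follow-up. *J. R. Stat. Soc. Ser. B* **66** 791–813.

[16] Liu, C., Sun, Z. and Cao, H. (2023). Regression analysis of mixed sparse synchronous and asynchronous longitudinal covariates with varying-coefficient models. *Electron. J. Stat.* **17** 3103–3142.

[17] Lou, Z. and Wu, W.B. (2026). Simultaneous inference for mean curves of functional and longitudinal data: A unified theory. *Statist. Sinica* **36** 79–100.

[18] Ma, S., Yang, L. and Carroll, R.J. (2012). A simultaneous confidence band for sparse longitudinal regression. *Statist. Sinica* **22** 95–122.

[19] Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* **145** 51–73.

[20] Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* **48** 139–145.

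[21] Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62** 626–633.

[22] Zheng, S., Yang, L. and Härdle, W. (2014). A smooth simultaneous confidence corridor for the mean of sparse functional data. *J. Amer. Statist. Assoc.* **109** 661–673.
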